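\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}

\title{A short convergence proof for the\\
Extremal Underestimating Polynomial Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Grant-Peters and Hauser
that their Extremal Underestimating Polynomial Method halves its bracket in
every five iterations, whatever the objective function. The original proof
enumerates sequences of updates and bounds twelve rational expressions obtained
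by computer algebra. Ours uses an elementary estimate for a single step, together
with the fact that one of any two consecutive test points becomes an endpoint of
the bracket. An example shows that neither the number five nor the factor one
half can be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An exact line search has to minimise a function of one variable, often from
function values alone. The usual approach is to enclose a minimiser in an
interval, called a \emph{bracket}, and to shorten this interval with each new
evaluation. The robustness of such a method is measured by how quickly the
bracket shrinks on the least favourable objective function.

Golden Section search \cite{kiefer} only compares function values, and shrinks
the bracket at a fixed linear rate. Methods which fit a model to the function can
be much faster, but need a safeguard for when the model is poor. Brent's method
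\cite{brent} falls back on Golden Section steps. The five-point method of Mifflin
and Strodiot \cite{mifflin}, which is intended for piecewise smooth functions,
adds a safeguard to quadratic and polyhedral models.

Grant-Peters and Hauser \cite{gph} fit one quadratic on each side of the bracket,
and bend both downwards by an amount controlled by a parameter. Sending this
parameter to infinity gives their Extremal Underestimating Polynomial Method
(EUPM). Their main result \cite[Section~4]{gph} solves the following problem.

\begin{problem}
\label{prob:halving}
Show that five iterations of the EUPM reduce the length of the bracket by at
least half, for every objective function and every starting bracket.
\end{problem}

The solution in \cite{gph} is the only earlier one known to us. It records a run
as a word in four possible updates. A restriction on consecutive letters, a
reflection symmetry and an enumeration reduce the words of length five to twelve
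shorter words. For each of these, the contraction ratio is computed with
Mathematica and then bounded, using one of two changes of variables.

The purpose of this paper is to solve Problem~\ref{prob:halving} without listing
words and without composing the step function with itself. The algorithm and the
theorem are due to Grant-Peters and Hauser, as is the observation that the
objective function matters only through the choice of update. We use their
definitions, but none of their results.

In Section~\ref{sec:bracketing}, we recall how brackets are updated.
Section~\ref{sec:eupm} defines the EUPM and contains the theorem and its proof.
Section~\ref{sec:worst}, which the proof does not need, shows that the bound is
sharp.

\section{Bracketing Methods}
\label{sec:bracketing}

The EUPM stores a bracket together with one further point on each side of it.

\begin{definition}[Extended Bracket]
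\label{def:bracket}
An \textbf{extended bracket} of $f:\mathbb{R}\to\mathbb{R}$ is a vector
$\X=(p,q,m,r,s)$ such that
\[
p<q<m<r<s \qquad\text{and}\qquad f(q)\ge f(m)\le f(r).
\]
Its \textbf{endpoints} are $q$ and $r$, and its \textbf{length} is $b(\X)=r-q$.
\end{definition}

These five points are called $x^L_2,x^L_1,x^M,x^R_1,x^R_2$ in \cite{gph}. Given a
test point $t\in(q,r)$ with $t\ne m$, the next extended bracket is
\begin{equation}
\label{eq:update}
U(t;\X)=
\begin{cases}
U_1:=(p,q,t,m,r) & \text{if } t<m \text{ and } f(t)<f(m),\\
U_2:=(q,m,t,r,s) & \text{if } t>m \text{ and } f(t)<f(m),\\
U_3:=(p,q,m,t,r) & \text{if } t>m \text{ and } f(t)\ge f(m),\\
U_4:=(q,t,m,r,s) & \text{if } t<m \text{ and } f(t)\ge f(m).
\end{cases}
\end{equation}
This is the update of \cite{gph}, except that we also allow the tie $f(t)=f(m)$.
We group the four cases according to which endpoint moves.

\begin{definition}[Cut]
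\label{def:cut}
Let $u<v$ be the points $m$ and $t$ in increasing order. The updates $U_2$ and
$U_4$ return $(q,u,v,r,s)$, and we call this a \textbf{left cut at $u$}. The
updates $U_1$ and $U_3$ return $(p,q,u,v,r)$, and we call this a \textbf{right
cut at $v$}.
\end{definition}

Thus every update cuts at one of $m$ and $t$, and keeps the other as the new
middle point.

\section{Extremal Underestimating Polynomial Method}
\label{sec:eupm}

The test point of the EUPM is the solution $t$ of $(t-p)(t-q)=(r-t)(s-t)$, namely
\begin{equation}
\label{eq:step}
\sigma_E(\X)=\frac{rs-pq}{r+s-p-q}.
\end{equation}
Starting from an extended bracket $\X_0$, iteration $n=0,1,2,\ldots$ computes
\[
t_n=\sigma_E(\X_n),\qquad \X_{n+1}=U(t_n;\X_n).
\]
We write $\X_n=(p_n,q_n,m_n,r_n,s_n)$. Definition~\ref{def:cut} shows that the
four outer points can only move inwards:
\begin{equation}
\label{eq:monotone}
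p_n\le p_{n+1},\qquad q_n\le q_{n+1},\qquad r_{n+1}\le r_n,\qquad s_{n+1}\le s_n.
\end{equation}

We will see in Lemma~\ref{lem:step} that $t_n$ always lies in $(q_n,r_n)$. As in
\cite{gph}, the theorem concerns iterations in which one of $U_1,\ldots,U_4$
applies, that is, $t_n\ne m_n$. Remark~\ref{rem:shift} covers test points which
have been shifted to avoid $m_n$.

\subsection{Theoretical Convergence of the EUPM}

We can now state the result of Grant-Peters and Hauser.

\begin{theorem}
\label{thm:main}
For every function $f$ and every extended bracket $\X_0$ of $f$, five iterations
of the EUPM give
\begin{equation}
\label{eq:main}
b(\X_5)<\tfrac12\,b(\X_0).
\end{equation}
Consequently $b(\X_n)\le 2^{-\lfloor n/5\rfloor}\,b(\X_0)$ throughout the run, and
the EUPM converges R-linearly.
\end{theorem}

\begin{remark}
In \cite{gph} the bound is written as
\[
\max_{I\in\mathcal{I}_5}\;\max_{\X\in\tilde{\mathcal{B}}_I}
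\frac{b(U_I\X)}{b(\X)}\le\frac12 .
\]
Here $\mathcal{I}_5$ is the set of possible sequences of five updates, $U_I$ is
the composition of the updates in $I$, and $\tilde{\mathcal{B}}_I$ is the set of
starting brackets from which some function produces $I$. The ratios which appear
are therefore all of the form $b(\X_5)/b(\X_0)$, and \eqref{eq:main} bounds every
one of them.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

The proof rests on two lemmas. The first locates a single test point, and the
second shows that test points regularly become endpoints.

\begin{lemma}
\label{lem:step}
If $\X=(p,q,m,r,s)$ is an extended bracket and $t=\sigma_E(\X)$, then
\[
0<r-t<\tfrac12(r-p)\qquad\text{and}\qquad 0<t-q<\tfrac12(s-q).
\]
\end{lemma}

\begin{lemma}
\label{lem:pair}
For any two consecutive iterations $n$ and $n+1$, there are indices
$n\le j\le k\le n+1$ such that iteration $k$ cuts at $t_j$.
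\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
From \eqref{eq:step} we have
\[
r-t=\lambda\,(r-p),\qquad t-q=\lambda\,(s-q),\qquad\text{where}\quad
\lambda=\frac{r-q}{(r-q)+(s-p)}.
\]
Since $0<r-q<s-p$, it follows that $0<\lambda<\tfrac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
If iteration $n$ does not cut at $t_n$, then $m_{n+1}=t_n$, and so iteration
$n+1$ cuts at $t_n$ or at $t_{n+1}$.
\end{proof}

Once a side has been cut, its outer point $p$ or $s$ lies in the original
interval $[q_0,r_0]$. By Lemma~\ref{lem:step}, a further cut on that side at any
later test point then leaves less than half of the original length. It remains
to see that this happens within five iterations.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We claim that there are indices $0\le i<j\le k\le 4$ such that
\[
\text{iteration $k$ cuts at $t_j$, and iterations $i$ and $k$ cut on the same side.}
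\]
If iterations $0,1,2$ all cut on the same side, take $j,k$ from
Lemma~\ref{lem:pair} with $n=1$, and let $i=0$. Otherwise both sides are cut
during these three iterations. Then take $j,k$ from Lemma~\ref{lem:pair} with
$n=3$, and let $i\le2$ be an iteration which cuts on the same side as iteration
$k$. This proves the claim.

If iterations $i$ and $k$ are left cuts, then \eqref{eq:monotone} gives
$q_5\ge q_{k+1}=t_j$ and $p_j\ge p_{i+1}=q_i\ge q_0$. Hence, by
\eqref{eq:monotone} and Lemma~\ref{lem:step},
\[
r_5-q_5\;\le\; r_j-t_j\;<\;\tfrac12(r_j-p_j)\;\le\;\tfrac12(r_0-q_0).
\]
If they are right cuts, then $r_5\le r_{k+1}=t_j$ and
$s_j\le s_{i+1}=r_i\le r_0$, and in the same way
\[
r_5-q_5\;\le\; t_j-q_j\;<\;\tfrac12(s_j-q_j)\;\le\;\tfrac12(r_0-q_0).
\]
This proves \eqref{eq:main}.

Applying \eqref{eq:main} to each block of five iterations, and using that
$b(\X_n)$ never increases, we obtain
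$b(\X_n)\le2^{-\lfloor n/5\rfloor}b(\X_0)$. In an infinite run, the nested
intervals $[q_n,r_n]$ therefore shrink to a point $x^*$, and
$|m_n-x^*|\le2^{-\lfloor n/5\rfloor}b(\X_0)$.
\end{proof}

\begin{remark}
\label{rem:shift}
An implementation may shift the test point in order to keep it away from $m_n$.
Suppose that each $t_n$ is any point of $(q_n,r_n)\setminus\{m_n\}$ with
$|t_n-\sigma_E(\X_n)|\le\eta$. Then \eqref{eq:monotone} and Lemma~\ref{lem:pair}
are unaffected, while the upper bounds in Lemma~\ref{lem:step} increase by
$\eta$. As each case of the proof uses only one such bound, we get
$b(\X_5)<\tfrac12 b(\X_0)+\eta$.
\end{remark}

\section{Worst Case Performance of the EUPM}
\label{sec:worst}

We now show that Theorem~\ref{thm:main} is sharp, even for a maximum of two
affine functions. Four iterations may make arbitrarily little progress, and the
ratio after five may be arbitrarily close to $\tfrac12$. The example begins with
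the word $4231$, one of those for which the enumeration in \cite{gph} requires a
fifth letter.

\begin{example}
Let $N$ be large and put $\mu=2/N$. Define $\X_0,\ldots,\X_5$ successively by the
table below, where $t_n=\sigma_E(\X_n)$. The limits follow directly from
\eqref{eq:step}.
\[
\begin{array}{cccc}
\toprule
n & \X_n & \lim_{N\to\infty}t_n & \text{update}\\
\midrule
0 & (-N^2,\,0,\,\mu,\,1,\,N)       & 0   & U_4\\
1 & (0,\,t_0,\,\mu,\,1,\,N)        & 1   & U_2\\
2 & (t_0,\,\mu,\,t_1,\,1,\,N)      & 1   & U_3\\
3 & (t_0,\,\mu,\,t_1,\,t_2,\,1)    & 1/2 & U_1\\
4 & (t_0,\,\mu,\,t_3,\,t_1,\,t_2)  & 1/2 & U_4\\
5 & (\mu,\,t_4,\,t_3,\,t_1,\,t_2)  &     &    \\
\bottomrule
\end{array}
\]
To see that this is a run of the EUPM, we first check that, for large $N$,
\begin{equation}
\label{eq:order}
0<t_0<\mu<t_4<t_3<t_1<t_2<1.
\end{equation}
We have $0<t_0=N/(N^2+N+1)<\mu$, and $t_1,t_2<1$ by the calculation in
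Lemma~\ref{lem:step}. In view of the limits, only $t_1<t_2$ and $t_4<t_3$ remain.
The point $t_n$ is the zero of the increasing affine function
\[
g_n(x)=(x-p_n)(x-q_n)-(r_n-x)(s_n-x).
\]
Since $(t_1-t_0)(t_1-\mu)<t_1(t_1-t_0)$, we have $g_2(t_1)<g_1(t_1)=0$, and so
$t_1<t_2$. Since $(t_1-t_3)(t_2-t_3)<(t_2-t_3)(1-t_3)$, we have
$g_4(t_3)>g_3(t_3)=0$, and so $t_4<t_3$.

Now let
\[
f(x)=\max\left(\frac{t_3-x}{t_3-\mu},\;\frac{x-t_3}{1-t_3}\right).
\]
It follows from \eqref{eq:order} that
\[
f(0)>f(t_0)>f(\mu)=f(1)>f(t_2)>f(t_1)>f(t_3)\qquad\text{and}\qquad f(t_4)>f(t_3).
\]
Therefore $\X_0$ is an extended bracket of $f$, and \eqref{eq:update} selects
exactly the updates in the table. As $N\to\infty$,
\[
\frac{b(\X_4)}{b(\X_0)}=t_1-\mu\to1
\qquad\text{and}\qquad
\frac{b(\X_5)}{b(\X_0)}=t_1-t_4\to\frac12 .
\]
\end{example}

\section{Conclusion}

We have proved the convergence theorem of Grant-Peters and Hauser from an
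estimate for a single step. The proof also accounts for the number five. Three
iterations either halve the bracket or move both of its endpoints, and in the
latter case two more iterations complete the halving. The example of
Section~\ref{sec:worst} shows that all five can be necessary. It concerns only
the first five iterations of a run, and we do not claim that $2^{-1/5}$ is the
best asymptotic rate.

\end{document}
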